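\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}

\begin{document}
\title{Learning Topology of the Power Distribution Grid:
A Short Proof of the Spanning Tree Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution grid is run as a tree chosen from a larger, loopy set of lines. Deka, Backhaus and Chertkov showed that, under linearized power flow and uncorrelated loads, this tree is the minimum weight spanning tree when each line is weighted by the variance of the voltage difference between its ends. Earlier proofs go through the possible positions of three nodes relative to the substation. This paper gives a self-contained proof with no case distinction. Two paths in a tree overlap in a single stretch, so each load enters a voltage difference with a single sign, which the variance ignores. It follows that every line weighs at least as much as the operational path between its ends, and a count of edges completes the proof. The same argument gives uniqueness and an explicit tolerance to errors in the weights.
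\end{abstract}

\section{Introduction}

A distribution grid has more lines than it uses at any one time. Switches select a tree that connects the loads to the substation, and the selection changes during operation. Since the switches are often unmonitored, the tree has to be inferred from measurements taken at the nodes. Deka, Backhaus and Chertkov \cite[Theorem 2]{source} proved that voltage magnitudes suffice: weight each line by the variance of the voltage difference between its ends, and the operational tree is the lightest spanning tree. The observer needs neither impedances nor load statistics.

This paper proves that theorem again, under the same hypotheses. \emph{We group the terms of a voltage difference by the load that causes them, and observe that each group carries one sign.} This observation replaces the case analysis of the earlier proofs.

\subsection{Prior Work}

Write $\phi_{ab}$ for the variance of the voltage difference between nodes $a$ and $b$. The proof in \cite{source} rests on the inequality $\phi_{ab}<\phi_{ac}$ for three configurations of nodes $a,b,c$, two of which come from \cite[Lemma 3]{part2}. It expands $\phi$ over the loads. For each configuration it then divides the grid into three or four regions and compares entries of inverse Laplacians in each region. The later paper \cite[Theorem 1]{joint} states the sharper inequality $\phi_{ab}+\phi_{bc}\le\phi_{ac}$ for $b$ between $a$ and $c$, and attributes its proof to \cite{source}. A three-phase version \cite[Lemma 2]{bariya} uses two configurations with at least five regions each. The subject is surveyed in \cite{tutorial}.

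The argument closest to ours is in \cite{flow}, which treats nonlinear monotone flows with independent injections. It writes a potential difference as a sum of drops along lines and expands $\phi$ into covariances of these drops. It shows that the covariances are positive for lines feeding nested subtrees, using positive quadrant dependence, and zero for lines feeding disjoint subtrees. It then goes through the same three configurations. For linear flows a direct calculation can replace quadrant dependence, but that change leaves the case distinctions in place.

\subsection{Contribution of This Work}

Our proof consists of one identity, Eq.~(\ref{key}), the variance bound that it implies, and a count of edges. It uses no triples of nodes, no division of the grid into regions, and no distinction between nested and disjoint subtrees. It also needs no optimality criterion for spanning trees, because it compares total weights directly. All steps are derived from the power flow model.

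The contribution is the proof. The inequality of Lemma~\ref{path} is known, as it follows by iterating \cite[Theorem 1]{joint}. We take the expansion over loads from \cite{part2,source}, and summation along lines with positive cross terms from \cite{flow}. The final count is a standard argument for additive tree distances, whose minimality property goes back to Hakimi and Yau \cite{hakimi}. What we add is the single-sign form of Eq.~(\ref{key}), which handles all pairs of nodes at once.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:prop} proves the variance bound. Section~\ref{sec:main} proves the theorem and notes some by-products, and Section~\ref{sec:concl} concludes.

\section{Distribution Grid: Paths and Power Flows}
\label{sec:model}

\textbf{Radial Structure}: The permissible lines form a finite simple graph $\mathcal{G}=(\mathcal{V},\E)$, which may be complete. The operational lines form a spanning tree $\T$ with edge set $\E_\T\subseteq\E$, rooted at the substation $0$. Let $\Pa_{ab}$ be the set of edges on the path in $\T$ between $a$ and $b$, and put $\Pa_d=\Pa_{d0}$. Sums over $d$ run over the non-root nodes.

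\textbf{Linear Coupled (LC) Model}: Each operational line $e$ has resistance $r_e>0$ and reactance $x_e>0$. Node $d$ has active and reactive injections $p_d$ and $q_d$. As in \cite{source}, the voltage magnitude deviation is $\varepsilon_0=0$ at the root, and at the other nodes it is given by
\begin{equation}
\varepsilon=H_{1/r}^{-1}\,p+H_{1/x}^{-1}\,q. \label{model}
\end{equation}
Here $H_{1/r}$ is the reduced weighted Laplacian of $\T$. With the convention $h_0=0$, it acts by
\[
(H_{1/r}h)_a=\sum_{b:(ab)\in\E_\T}\frac{h_a-h_b}{r_{ab}},
\qquad a\neq 0,
\]
and $H_{1/x}$ is defined likewise.

We use the model in its familiar line-by-line form \cite{baran,part1}. Put $u_{ed}=r_ep_d+x_eq_d$. If line $e$ joins node $a$ to its parent $b$, then
\begin{equation}
\varepsilon_a-\varepsilon_b=\sum_{d:\,e\in\Pa_d}u_{ed}. \label{line}
\end{equation}
To check this, define $h$ by $h_0=0$ and $h_a-h_b=r_e\sum_{d:e\in\Pa_d}p_d$ on each such line. In $(H_{1/r}h)_a$, the line to the parent adds the injections at and below $a$, and the lines to the children subtract those strictly below $a$. This leaves $p_a$, so $h=H_{1/r}^{-1}p$. Adding the same statement for $x$ and $q$ gives Eq.~(\ref{line}).

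\section{Properties of Voltage Differences in Radial Grids}
\label{sec:prop}

The injections are random variables with finite variances and covariance matrices $\Omega_p$, $\Omega_q$, $\Omega_{pq}$. We keep the hypothesis of \cite{source}.

\textbf{Assumption 1:} For distinct non-root nodes $c$ and $d$, each of $p_c,q_c$ is uncorrelated with each of $p_d,q_d$. Also $\Omega_{pq}(d,d)>0$ for every non-root node $d$.

In particular, for any operational lines $e,f$ (possibly equal),
\begin{align}
\Cov(u_{ed},u_{fd})={}&r_er_f\Omega_p(d,d)+x_ex_f\Omega_q(d,d)\nonumber\\
&+(r_ex_f+x_er_f)\Omega_{pq}(d,d)>0. \label{pos}
\end{align}

Define $\phi_{ab}=\Var(\varepsilon_a-\varepsilon_b)$ for any two nodes, and write $\phi_e=\phi_{ab}$ when $e=(ab)$. As different nodes are uncorrelated, Eq.~(\ref{line}) gives
\begin{equation}
\phi_e=\sum_{d:\,e\in\Pa_d}\Var(u_{ed})>0,
\qquad e\in\E_\T. \label{edge}
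\end{equation}

\begin{lemma}\label{path}
Under Assumption 1, $\phi_{ab}\ge\sum_{e\in\Pa_{ab}}\phi_e$ for all nodes $a,b$.
\end{lemma}

\begin{proof}
Walk from $a$ to $b$ in $\T$ and add up Eq.~(\ref{line}), with a plus sign for steps toward the root and a minus sign for steps away from it. Paths in a tree are unique, so the edges that the walk shares with $\Pa_d$ form one contiguous stretch, possibly empty. The walk therefore crosses all of them toward the root or all of them away from it. Collecting the terms of each $d$,
\begin{equation}
\varepsilon_a-\varepsilon_b
=\sum_d\pm\Big(\sum_{e\in\Pa_{ab}\cap\Pa_d}u_{ed}\Big). \label{key}
\end{equation}
Brackets with different $d$ are uncorrelated, so their variances add and the signs disappear. By Eq.~(\ref{pos}) and then Eq.~(\ref{edge}),
\begin{align*}
\phi_{ab}&=\sum_d\Var\Big(\sum_{e\in\Pa_{ab}\cap\Pa_d}u_{ed}\Big)\\
&\ge\sum_d\sum_{e\in\Pa_{ab}\cap\Pa_d}\Var(u_{ed})
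=\sum_{e\in\Pa_{ab}}\phi_e. \qedhere
\end{align*}
\end{proof}

\section{Structure Learning by Minimum Spanning Tree}
\label{sec:main}

We can now prove \cite[Theorem 2]{source}, with uniqueness made explicit.

\begin{theorem}\label{main}
In the LC model under Assumption 1, give each line $(ab)\in\E$ the weight $\phi_{ab}$. Then $\T$ is the unique minimum weight spanning tree of $\mathcal{G}$.
\end{theorem}

\begin{proof}
Let $\T'\neq\T$ be a spanning tree of $\mathcal{G}$. For $e\in\E_\T$, let $n_e$ be the number of edges $(ab)$ of $\T'$ with $e\in\Pa_{ab}$.

Removing $e$ splits $\T$ into two parts, and some edge of $\T'$ joins them. Hence every $n_e\ge1$. The two trees have equally many edges, and an edge $(ab)$ of $\T'$ outside $\T$ has $|\Pa_{ab}|\ge2$. Hence
\begin{equation}
\sum_{e\in\E_\T}(n_e-1)=\sum_{(ab)\in\E_{\T'}}(|\Pa_{ab}|-1)>0, \label{count}
\end{equation}
so some $n_e\ge2$. Lemma~\ref{path} and $\phi_e>0$ now give
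\[
\sum_{(ab)\in\E_{\T'}}\phi_{ab}
\ \ge\ \sum_{e\in\E_\T}n_e\phi_e
\ >\ \sum_{e\in\E_\T}\phi_e. \qedhere
\]
\end{proof}

In \cite{source} the substation has degree one, and Algorithm 1 there searches among spanning trees with this property. Since $\T$ is lighter than every other spanning tree, it also wins that restricted search. The remarks below are by-products and are not needed for the theorem.

\textbf{Tolerance to Errors:} Let $\phi_{\min}=\min_{e\in\E_\T}\phi_e$. If $\T'$ has $k$ edges outside $\T$, the sums in Eq.~(\ref{count}) are at least $k$. So $\T'$ outweighs $\T$ by at least $k\phi_{\min}$. Exactly $2k$ edges belong to one of the two trees and not the other. Thus $\T$ remains the unique minimizer if every weight is replaced by an estimate with absolute error less than $\phi_{\min}/2$. For a sample complexity bound with Gaussian injections, see \cite[Theorem 3]{joint}.

\textbf{Extension to Weaker Assumptions:} Keep different nodes uncorrelated. Lemma~\ref{path} then needs only that the covariances in Eq.~(\ref{pos}) be nonnegative, and Theorem~\ref{main} needs in addition only that every $\phi_e$ with $e\in\E_\T$ be positive. Both conditions hold if $\Omega_{pq}(d,d)\ge0$ at all non-root nodes, as in \cite{joint}, and $\Omega_p(d,d)+\Omega_q(d,d)>0$ at all non-root leaves. Indeed, each operational line lies on $\Pa_d$ for some such leaf $d$. Interior nodes may therefore have no injection at all.

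Some sign condition is necessary. Take the chain $0,1,2$ with $(r_{01},x_{01})=(2,1)$ and $(r_{12},x_{12})=(1,2)$. Let node $1$ have no injection, and let $q_2=-p_2$ have variance one. Then $\varepsilon_1=p_2$ and $\varepsilon_2=0$, so $\phi_{01}=\phi_{12}=1$ and $\phi_{02}=0$. Every minimum spanning tree of the triangle contains the open line $(02)$.

\section{Conclusions}
\label{sec:concl}

The spanning tree theorem of \cite{source} follows from two elementary facts about trees. Two paths overlap in one stretch, which under Assumption 1 makes each line at least as heavy as the operational path between its ends. The paths of the lines in any other spanning tree cover every operational line, and at least one of them twice. This paper concerns full observation in the linear single-phase model, and does not revisit the results on missing data \cite{source,joint}, nonlinear flows \cite{flow} or three-phase grids \cite{bariya}.

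\end{document}
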